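# The Accuracy Limit of the Saddle-Point Method in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The saddle-point accountant of Alghamdi et al. (2023) approximates the privacy curve $\delta(\varepsilon)$ by truncating a heuristic series of Bell polynomials. We determine how accurate this series can be made. First, it diverges for every mechanism to which it applies: beyond an explicit order, all odd truncations are negative. Second, consider the $n$-fold composition of a fixed mechanism whose privacy loss has a density component bounded below on some interval. If $\delta\to0$ and $\log(1/\delta)=o(n^{1/3})$, the smallest error over *all* orders is
$$\big(\sqrt{2\pi}\,e^{-3}+o(1)\big)\,\delta^2\sqrt{\log(1/\delta)}.$$
This limit depends on neither the mechanism nor $n$, and it can fail once $\log(1/\delta)$ is of order $n^{1/3}$. Finally, a closed-form correction removes the limit. The corrected series reaches relative error $e^{-\Omega(n)}$ in the same setting, and it converges to the exact curve whenever the privacy loss is bounded.

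## 1. Introduction

A differentially private (DP) algorithm often accesses its data thousands of times, and an accountant must turn these accesses into one $(\varepsilon,\delta)$ guarantee. The moments accountant (Abadi et al., 2016) does so through a Chernoff bound. Central limit and Edgeworth accountants (Dong et al., 2022; Zheng et al., 2020; Wang et al., 2022) have error bounds polynomial in $1/n$ after $n$ compositions. Convolution and quadrature (Gopi et al., 2021; Zhu et al., 2022; Su et al., 2026) can be more accurate, but give no closed form.

Alghamdi et al. (2023) obtained a hierarchy of closed forms $\delta^{(1)},\delta^{(2)},\dots$ from the method of steepest descent. They call it SPA-MSD, and its first orders perform very well in their experiments. The underlying expansion is their Heuristic 3.5. Their rigorous error bound, of order $n^{-1/2}$ times a Chernoff bound, concerns a different estimate. They leave open the gap between that bound and the observed accuracy.

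We find the best accuracy that the hierarchy can deliver. Specifically:

1) The series diverges for every privacy loss with a finite moment-generating function. The lower bound is explicit and non-asymptotic (Theorem 3.2).

2) Under a smoothness assumption, and for $\delta$ tending to zero at a restricted rate, we find the leading error term at all remaining orders simultaneously (Theorem 4.1). Odd orders underestimate $\delta$, and even orders overestimate it. For a fixed mechanism, the best order is about $\log(1/\delta)$, and its error is about $0.125\,\delta^2\sqrt{\log(1/\delta)}$ (Theorem 4.2).

3) A correction that needs no further derivatives passes this limit (Theorem 5.2). We also locate the threshold between convergence and divergence of the corrected series (Theorem 5.4).

In particular, the small parameter of SPA-MSD is $1/\log(1/\delta)$. For a smooth mechanism and a fixed small $\delta$, no choice of order makes the error vanish as $n\to\infty$.

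**A brief overview of the proofs.** After exponential tilting, the privacy curve is itself a probability density, and SPA-MSD is the Hermite expansion of that density at its mean. The density always has an exponential random variable as a convolution factor. Jensen's inequality then forces all high orders to blow up, whatever the mechanism. This leaves only boundedly many multiples of the optimal order to examine. In that range, the two poles of the contour integrand determine the error.

**Earlier techniques.** Saddle-point expansions in statistics go back to Daniels (1954). Optimal truncation of divergent series is classical, including the squaring of the error for the Gaussian tail series (Dingle, 1973; Olver, 1974; Berry & Howls, 1991). That theory arranges terms by powers of a large parameter. SPA-MSD arranges them by Taylor degree, and a lower bound on its best error must be uniform in the order while both $n$ and $\delta$ vary. Our correction uses the pole-subtraction idea of van der Waerden (1952) and Lugannani & Rice (1980). Its convergence threshold adapts the condition of Cramér (1925) for Gram–Charlier series.

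Section 2 fixes the setting, and Sections 3–5 present the three results. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

Let $Z$ be standard normal, with density $\varphi$, distribution function $\Phi$, and tail $\bar\Phi=1-\Phi$. The Hermite polynomials are defined by $e^{wy-w^2/2}=\sum_j \mathrm{He}_j(y)w^j/j!$. We write $T_jf$ for the degree-$j$ Taylor polynomial of $f$ at $0$. The relation $x_n\sim y_n$ means $x_n/y_n\to1$, and $(-1)!!=1$.

### 2.2. Differential Privacy

Let $(P,Q)$ be a dominating pair of equivalent measures for a mechanism (Zhu et al., 2022). Its *privacy loss random variable* (PLRV) is $L=\log\frac{dP}{dQ}$ under $P$. Its *privacy curve* is
$$\delta_L(x)\triangleq\mathbb E\big[(1-e^{x-L})^+\big],\qquad x\in\mathbb R.$$
Composition adds independent PLRVs. Put $M(z)=\mathbb E[e^{zL}]$, $K=\log M$, and $\sigma_L^2=\operatorname{Var}L$. Note that $M(-1)=1$ and $\mathbb E[L]\ge0$. We abbreviate $\delta=\delta_L(\varepsilon)$.

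The following condition, under which Alghamdi et al. define the saddle-point, is in force throughout.

**Assumption 2.1.** $M(x)<\infty$ for all $x>0$, and $0\le\varepsilon<\operatorname{ess\,sup}L$.

### 2.3. The Saddle-Point Accountant

Define $F$ by
$$e^{F(z)}=\frac{M(z)e^{-\varepsilon z}}{z(z+1)}.$$
The *saddle-point* is the unique $t>0$ with $F'(t)=0$. Set
$$v\triangleq F''(t),\qquad a\triangleq t\sqrt v,\qquad a'\triangleq(t+1)\sqrt v,\qquad \theta\triangleq\frac{t}{t+1}.$$
Thus $a$ and $a'$ are the standardized distances from the saddle-point to the poles $0$ and $-1$. Since $v>1/t^2$, we have $a>1$. Let
$$g(w)\triangleq e^{F(t+w/\sqrt v)-F(t)-w^2/2}=\sum_{j\ge0}\alpha_jw^j .$$
The *order-$k$ SPA-MSD* is
$$\delta^{(k)}\triangleq\frac{e^{F(t)}}{\sqrt{2\pi v}}\sum_{m=0}^k(-1)^m(2m-1)!!\,\alpha_{2m}. \tag{1}$$
This is Definition 3.6 of Alghamdi et al. (2023), because $j!\,v^{j/2}\alpha_j$ is the $j$-th complete Bell polynomial evaluated at $(0,0,F^{(3)}(t),\dots,F^{(j)}(t))$. In particular, $\delta^{(1)}=e^{F(t)}/\sqrt{2\pi v}$.

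### 2.4. Assumptions

Our asymptotic results allow the composed mechanisms to differ and to depend on $n$.

**Assumption 2.2.** $L=L_1+\dots+L_n$ with independent summands. Put $\xi_j=\sqrt n\,(L_j-\mathbb E[L_j])/\sigma_L$. There are a constant $C_0$, a fixed bounded interval $J$ of positive length, and numbers $r=r_n\in(0,1]$ such that, for all $n$ and $j$:

(i) $\sigma_L^2\le C_0n$ and $\mathbb E[|\xi_j|^3e^{r|\xi_j|}]\le C_0$;

(ii) the law of $\xi_j$ dominates $C_0^{-1}$ times Lebesgue measure on $J$.

We write $\Delta\triangleq r\sqrt n$ and define $b$ by $\varepsilon=\mathbb E[L]+b\sigma_L$.

*Remark 2.3.* A *fixed smooth mechanism* will mean that the $L_j$ are i.i.d., with a fixed law that dominates a positive multiple of Lebesgue measure on some interval. The subsampled Gaussian and Laplace mechanisms are examples. In this case Assumption 2.2 holds with $\Delta=\Theta(\sqrt n)$.

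The assumption also holds for the subsampled Gaussian with fixed noise and sampling rate $\lambda\to0$, with $\Delta=\Theta(\sigma_L\log(1/\lambda))$. See Appendix A.

## 3. Divergence of the Saddle-Point Series

Let $\tilde L$ have the tilted law $e^{tx}P_L(dx)/M(t)$. Let $E_1,E_2$ be standard exponentials, with all three variables independent. Define
$$Y\triangleq\frac{\tilde L-\varepsilon}{\sqrt v}-\frac{E_1}{a}-\frac{E_2}{a'}.$$

**Lemma 3.1.** *The variable $Y$ has mean $0$, variance $1$, and density*
$$p(y)=\frac{e^{ay}\,\delta_L(\varepsilon+\sqrt v\,y)}{\sqrt{2\pi}\,\delta^{(1)}}.$$
*Moreover,*
$$\frac{\delta}{\delta^{(1)}}=\mathbb E[g(iZ)],\qquad
\frac{\delta^{(k)}}{\delta^{(1)}}=\mathbb E[(T_{2k+1}g)(iZ)]=\frac{(-1)^k}{2^kk!}\,\mathbb E\!\left[\frac{\mathrm{He}_{2k+1}(Y)}{Y}\right]. \tag{2}$$

*Proof.* See Appendix B.1. □

The summand $E_1/a$ is present for every mechanism, and it alone causes divergence.

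**Theorem 3.2.** *Under Assumption 2.1 alone, every integer $k\ge40a^2$ satisfies*
$$(-1)^k\,\delta^{(k)}\ \ge\ \Big(\frac{k}{2a^2}\Big)^{k}\delta .$$

*Proof.* See Appendix B.2. □

From order $40a^2$ onward, the accountant therefore alternates between negative values and overestimates by a factor of at least $20^k$.

## 4. Sharp Error Analysis

### 4.1. The Error at Each Order

Define coefficients $\kappa_j(\theta)$ by
$$\sum_{j\ge0}\kappa_j(\theta)u^j=\exp\Big(\sum_{m\ge3}\frac{1+\theta^m}{m}u^m\Big).$$
They satisfy $\kappa_j(\theta)\ge1/j$ for $j\ge3$.

**Theorem 4.1.** *Suppose Assumption 2.2 holds, and that, as $n\to\infty$,*
$$b\to\infty,\qquad b=o(\Delta),\qquad b=o(n^{1/6}). \tag{3}$$
*Then $a\sim b$ and, uniformly over $1\le k<40a^2$,*
$$\frac{\delta-\delta^{(k)}}{\delta}\sim(-1)^{k+1}\,\frac{\kappa_{2k+2}(\theta)\,(2k+1)!!}{a^{2k}\,(a^2+2k+2)}. \tag{4}$$
*For all large $n$, we have $\delta^{(k)}<\delta$ for every odd $k$ and $\delta^{(k)}>\delta$ for every even $k\ge2$.*

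*Proof.* See Appendix D.1. □

For example, order one underestimates $\delta$ by a relative amount asymptotic to $3(1+\theta^4)/(4b^4)$, while order two is eventually a valid upper bound. For a fixed smooth mechanism, (3) is equivalent to $\delta\to0$ and $\log(1/\delta)=o(n^{1/3})$; see Appendix C.

### 4.2. The Best Possible Order

Theorems 3.2 and 4.1 together cover every order. They give our main result.

**Theorem 4.2.** *Under Assumption 2.2 and (3), with $k_*=\lfloor a^2/2\rfloor$,*
$$\min_{k\ge1}|\delta^{(k)}-\delta|\ \sim\ |\delta^{(k_*)}-\delta|\ \sim\ \sqrt\pi\,e^{-3-2\theta-\theta^2}\,\frac{1-\theta^{a^2}}{(1-\theta)^2}\,a\,\delta^2. \tag{5}$$
*For a fixed smooth mechanism, this is asymptotic to*
$$\sqrt{2\pi}\,e^{-3}\,\delta^2\sqrt{\log(1/\delta)}. \tag{6}$$
*If instead the mechanisms vary with $n$ and $\varepsilon>0$ is fixed, it is asymptotic to*
$$\sqrt\pi\,e^{-6}\,\frac{1-e^{-\varepsilon}}{\varepsilon^2}\,\delta^2\,\big(2\log(1/\delta)\big)^{5/2}. \tag{7}$$
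*In both cases, $k_*\sim\log(1/\delta)$.*

*Proof.* See Appendix D.2. □

The lower bound applies even if the order is chosen with knowledge of the true $\delta$.

*Remark 4.3.* Fix a smooth mechanism and $\eta>0$. For every sufficiently large *fixed* $b$, the minimum error is within a factor $1\pm\eta$ of (6) for all large $n$. Otherwise, counterexamples with $b\to\infty$ and $n\ge b^7$ would contradict Theorem 4.2. So further composition does not remove the error.

The condition $b=o(n^{1/6})$ also appears in the analysis of Alghamdi et al. For our lower bound, it cannot be weakened to $b=O(n^{1/6})$.

**Proposition 4.4.** *Consider a fixed smooth mechanism whose PLRV has positive third cumulant. For every large $n$, there is an $\varepsilon$ with $b=\Theta(n^{1/6})$ at which $\delta^{(3)}=\delta$ exactly.*

*Proof.* See Appendix D.3. □

## 5. A Pole-Corrected Accountant

### 5.1. Passing the Limit

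The residues of $e^F$ at $0$ and $-1$ are $1$ and $-e^\varepsilon$, whatever the mechanism. Their contribution to the error can therefore be computed in advance. Let
$$\mathcal R_k(x)\triangleq\bar\Phi(x)-\varphi(x)\sum_{m=0}^k\frac{(-1)^m(2m-1)!!}{x^{2m+1}}.$$

**Definition 5.1.** The *pole-corrected accountant* of order $k$ is
$$\hat\delta^{(k)}\triangleq\delta^{(k)}+\mathcal R_k(a)-\mathbf 1\{a'\le10\sqrt k\}\,e^\varepsilon\,\mathcal R_k(a').$$

**Theorem 5.2.** *Suppose Assumption 2.2 holds, $b\to\infty$, and $b=o(\Delta)$. There is a constant $c_0>0$ such that, for all large $n$,*
$$|\hat\delta^{(k)}-\delta|\le e^{-2k}\,\delta\qquad\text{whenever } a^2/4\le k\le c_0\Delta^2.$$

*Proof.* See Appendix E.1. □

For a fixed smooth mechanism, the error at order $k_*$ drops to at most $\delta^{3-o(1)}$. At a suitable order linear in $n$, the relative error is $e^{-\Omega(n)}$. The theorem also gives the accuracy of the uncorrected order $k_*$ beyond the range (3).

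**Corollary 5.3.** *For a fixed smooth mechanism with $b\to\infty$ and $b=o(\sqrt n)$, we have $|\delta^{(k_*)}-\delta|=\delta^{2+o(1)}$.*

*Proof.* See Appendix E.2. □

### 5.2. The Convergence Threshold

We now fix $L$ and $\varepsilon$ and let $k\to\infty$. No smoothness or composition structure is needed.

**Theorem 5.4.** *Suppose $M$ is finite on $\mathbb R$, and let $V_\infty=\limsup_{|x|\to\infty}2K(x)/x^2$. If $V_\infty<2v$, then $\hat\delta^{(k)}\to\delta$. If $V_\infty>2v$, then the sequence $\hat\delta^{(k)}$ is unbounded.*

*Proof.* See Appendix E.3. □

A bounded PLRV has $V_\infty=0$. Hence the corrected series is an exact formula for the curve of any composition of pure-DP pairs.

For $n$ subsampled Gaussian steps with noise multiplier $\sigma_0$, we have $V_\infty=n/\sigma_0^2$ (Appendix A). The threshold is then $F''(t)=n/(2\sigma_0^2)$.

## 6. Conclusion and Open Problems

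For a fixed smooth mechanism in the range (3), raising the order of SPA-MSD reduces its error to (6) and no further. The obstruction comes from poles shared by all mechanisms, so it can be subtracted. Our lower bound concerns the truncations (1), and does not restrict other accountants.

Two questions remain. First, the bracketing in Theorem 4.1 is asymptotic. An explicit threshold on $n$ would turn two consecutive orders into a privacy certificate. Second, Proposition 4.4 produces only particular values of $\varepsilon$. We do not know whether a lower bound of $\delta^{2+o(1)}$ over all orders holds for most $\varepsilon$ throughout $b=o(\sqrt n)$.

## References

Abadi, M., Chu, A., Goodfellow, I., McMahan, H. B., Mironov, I., Talwar, K., and Zhang, L. Deep learning with differential privacy. In *CCS*, 2016.

Alghamdi, W., Gomez, J. F., Asoodeh, S., Calmon, F. P., Kosut, O., and Sankar, L. The saddle-point method in differential privacy. In *ICML*, 2023.

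Berry, M. V. and Howls, C. J. Hyperasymptotics for integrals with saddles. *Proc. R. Soc. Lond. A*, 434, 1991.

Cramér, H. On some classes of series used in mathematical statistics. In *Sixth Scandinavian Congress of Mathematicians*, 1925.

Daniels, H. E. Saddlepoint approximations in statistics. *Ann. Math. Statist.*, 25, 1954.

Dingle, R. B. *Asymptotic Expansions: Their Derivation and Interpretation*. Academic Press, 1973.

Dong, J., Roth, A., and Su, W. J. Gaussian differential privacy. *J. R. Stat. Soc. B*, 84, 2022.

Gopi, S., Lee, Y. T., and Wutschitz, L. Numerical composition of differential privacy. In *NeurIPS*, 2021.

Lugannani, R. and Rice, S. Saddle point approximation for the distribution of the sum of independent random variables. *Adv. Appl. Probab.*, 12, 1980.

Olver, F. W. J. *Asymptotics and Special Functions*. Academic Press, 1974.

Su, B., Su, W., and Wang, C. A sieve-accelerated quadrature method for exact privacy accounting in the 2020 U.S. Decennial Census. arXiv:2606.29835, 2026.

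van der Waerden, B. L. On the method of saddle points. *Appl. Sci. Res. B*, 2, 1952.

Wang, H., Gao, S., Zhang, H., Shen, M., Su, W. J., and Wu, J. Edgeworth accountant: An analytical approach to differential privacy composition. arXiv:2206.04236, 2022.

Zheng, Q., Dong, J., Long, Q., and Su, W. J. Sharp composition bounds for Gaussian differential privacy via Edgeworth expansion. In *ICML*, 2020.

Zhu, Y., Dong, J., and Wang, Y.-X. Optimal accounting of differential privacy via characteristic function. In *AISTATS*, 2022.

## A. Examples Satisfying the Assumptions

Throughout the appendices, $c$ and $C$ are positive constants that may change between occurrences. They do not depend on $n$ or $k$.

For a fixed smooth mechanism, $\mathbb E[e^{xL_1}]$ is finite for $x\ge-1$. So Assumption 2.2(i) holds with a constant $r$, and (ii) holds by definition. The subsampled Gaussian and Laplace mechanisms qualify: on some interval, the output has a positive continuous density and the privacy loss has a continuous nonzero derivative.

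For the subsampled Gaussian, write $L_1=\log(1+\lambda(X-1))$. Here $X$ is lognormal under $Q$, with $\mathbb E_Q[X^x]=e^{x(x-1)/(2\sigma_0^2)}$, and $dP/dQ\le1+X$.

Fix $\sigma_0$ and let $\lambda\to0$. Since $|L_1|\le2\lambda(1+X)$, dominated convergence shows that the moments of $L_1/\lambda$ under $P$ tend to those of $X-1$ under $Q$. Hence $\sigma_{L_1}=\Theta(\lambda)$ and $\mathbb E[L_1]=O(\lambda)$.

Put $\ell=\log(1/\lambda)$ and $q=\sigma_0^2\ell/8$. On $\{X\le\lambda^{-1/2}\}$, the quantity $q|L_1|$ is bounded. On the complement, $0<L_1\le\log X$, and
$$\mathbb E_Q[X^{q+4};X>\lambda^{-1/2}]\le\lambda^{q/2}\,\mathbb E_Q[X^{2q+4}]=e^{-\sigma_0^2\ell^2/32+O(\ell)}=o(\lambda^3).$$
This proves (i) with $r=q\sigma_{L_1}$, so $\Delta=q\sigma_L$. On $[1/2,2]$, the map $X\mapsto\xi_1$ converges in $C^1$ to a nonconstant affine map, and the density of $X$ is bounded below. This proves (ii).

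Finally, for any $\lambda\in(0,1]$, convexity gives $\mathbb E_P[e^{xL_1}]\le\mathbb E_Q[X^{x+1}]$ when $x\notin[-1,0]$. For $x>0$, we also have $\mathbb E_P[e^{xL_1}]\ge\lambda^{x+1}\mathbb E_Q[X^{x+1}]$. Thus $V_\infty=n/\sigma_0^2$.

## B. Proofs of Section 3

### B.1. Proof of Lemma 3.1

For $\operatorname{Re}w>-a$, independence gives
$$\mathbb E[e^{wY}]=e^{F(t+w/\sqrt v)-F(t)}=e^{w^2/2}g(w). \tag{8}$$
This yields the mean and variance of $Y$, and also $\alpha_j=\mathbb E[\mathrm{He}_j(Y)]/j!$.

The variable $E_1/t+E_2/(t+1)$ has density $t(t+1)e^{-tu}(1-e^{-u})^+$. So the density of $\sqrt v\,Y$ at $x$ is
$$\frac{t(t+1)}{M(t)}\,\mathbb E\big[e^{tL}e^{-t(L-\varepsilon-x)}(1-e^{\varepsilon+x-L})^+\big]=e^{-F(t)+tx}\,\delta_L(\varepsilon+x).$$
Rescaling gives $p$, which is continuous. The characteristic function of $Y$ is $O(s^{-2})$, so Fourier inversion gives $\delta/\delta^{(1)}=\sqrt{2\pi}\,p(0)=\mathbb E[g(iZ)]$.

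The first formula for $\delta^{(k)}$ follows from $\mathbb E[(iZ)^{2m}]=(-1)^m(2m-1)!!$. The second follows from
$$\sum_{m=0}^k\frac{(-1)^m\mathrm{He}_{2m}(y)}{2^mm!}=\frac{(-1)^k\,\mathrm{He}_{2k+1}(y)}{2^kk!\,y},$$
which is proved by induction using $\mathrm{He}_{2k+1}=y\,\mathrm{He}_{2k}-2k\,\mathrm{He}_{2k-1}$. □

### B.2. Proof of Theorem 3.2

The zeros of $\mathrm{He}_{2k+1}$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{2k}$. Their squares are therefore at most $8k$. Writing $y_1,\dots,y_k$ for the positive zeros,
$$\frac{\mathrm{He}_{2k+1}(y)}y=\prod_{i=1}^k(y^2-y_i^2)\ge\big((y^2-8k)^+\big)^k-(8k)^k .$$

The right side is convex in $y$, and $\mathbb E[Y\mid E_1]=(1-E_1)/a$. Apply Jensen's inequality given $E_1$, and restrict the nonnegative term to $\{E_1\ge2k+1\}$. With $x=k^2/a^2$, we have $8k\le0.2x$, so
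$$\mathbb E\!\left[\frac{\mathrm{He}_{2k+1}(Y)}Y\right]\ge e^{-2k-1}(3.8x)^k-(0.2x)^k\ge(x/2)^k .$$
The last step uses $3.8e^{-2}>0.514$ and $k\ge40$.

By (2) and $k!\le e\sqrt k\,(k/e)^k$,
$$(-1)^k\delta^{(k)}\ge\Big(\frac k{2a^2}\Big)^k\,\frac{(e/2)^k}{e\sqrt k}\,\delta^{(1)}.$$
The density of $E_1/a$ is at most $a$, so $p\le a$. Hence $\delta/\delta^{(1)}\le\sqrt{2\pi}\,a\le\sqrt{\pi k/20}$. For $k\ge40$, this is smaller than $(e/2)^k/(e\sqrt k)$. □

## C. Estimates at the Saddle-Point

Let $\psi(u)=e^{u-u^2/2}/(1+u)$ and
$$h(w)=K(t+w/\sqrt v)-K(t)-\frac{K'(t)w}{\sqrt v}-\frac{K''(t)w^2}{2v}.$$
Removing the quadratic Taylor polynomial from each term of $F$ gives
$$g(w)=e^{h(w)}\,\psi(w/a)\,\psi(w/a'). \tag{9}$$

**Lemma C.1.** *Suppose Assumption 2.2 holds, $b\to\infty$, and $b=o(\Delta)$. There is a constant $c_1>0$ such that the following hold for large $n$.*

*(a) $a\sim t\sigma_L\sim b$ and $v\sim K''(t)\sim\sigma_L^2$.*

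*(b) On $|w|\le c_1\Delta$, the function $h$ is analytic and $|h(w)|\le C|w|^3/\sqrt n$.*

*(c) For $S\ge1$, we have $\mathbb E[|g(iZ)|;|Z|>S]\le Ce^{-S^2/4}+Ce^{-c\Delta^2}$.*

*(d) $\displaystyle\delta\sim\delta^{(1)}=(1-\theta)\,\frac{\varphi(a)}a\,e^{3/2+\theta+\theta^2/2-h(-a)}$.*

*Proof.* By Assumption 2.2(i) and Taylor's theorem,
$$\big|\log\mathbb E[e^{z\xi_j}]-z^2\mathbb E[\xi_j^2]/2\big|\le C|z|^3\qquad(|z|\le cr).$$
Sum over $j$, using $\sum_j\mathbb E[\xi_j^2]=n$. The function
$$\Lambda(w)\triangleq K(w/\sigma_L)-w\,\mathbb E[L]/\sigma_L-w^2/2$$
is then analytic on $|w|\le c\Delta$, with
$$|\Lambda(w)|\le C|w|^3/\sqrt n. \tag{10}$$
Cauchy's estimate gives $|\Lambda'''|\le C/\sqrt n$ on the disc of half that radius.

With $d=t\sigma_L$, the saddle-point equation reads
$$d+\Lambda'(d)=b+\frac1d+\frac1{d+\sigma_L}.$$
At $d=(1\pm\eta)b$, for fixed $\eta\in(0,1)$, we have $\Lambda'(d)=O(b^2/\sqrt n)=o(b)$. The unique root therefore satisfies $d\sim b$. Since $\Lambda''(d)=o(1)$, part (a) follows. Part (b) follows by integrating the bound on $\Lambda'''$ three times.

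For (c), equation (8) gives
$$\mathbb E[|g(iZ)|;|Z|>S]=\frac1{\sqrt{2\pi}}\int_{|s|>S}\big|\mathbb E[e^{is\tilde L/\sqrt v}]\big|\,\frac{aa'}{|a+is|\,|a'+is|}\,ds.$$
The second factor is at most $1$. By Cauchy–Schwarz, its integral is at most $\pi\sqrt{aa'}\le C\sqrt n$.

After decreasing $c_1$, parts (a) and (b) bound the first factor by $e^{-s^2/4}$ for $|s|\le c_1\Delta$. For larger $|s|$, note that each $\xi_j$ is tilted by $d/\sqrt n=o(r)$. Its tilted law thus still dominates a fixed multiple of the uniform law on $J$. Its characteristic function at $s$ has modulus at most $e^{-c\min(s^2,1)}$. The first factor is therefore at most $e^{-c\min(s^2,n)}$. Splitting the integral at $c_1\Delta$ and $\sqrt n$ proves (c), since $\Delta^2\le n$.

For (d), equation (9) shows that $g\to1$ on compact sets. Then (2) and (c) give $\delta\sim\delta^{(1)}$. By its definition, $g$ has residue $\varphi(a)/\delta^{(1)}$ at $-a$. By (9), the same residue equals $a\,e^{h(-a)-3/2}\psi(-\theta)$. Equating the two proves (d). □

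For a fixed smooth mechanism, part (a) gives $\theta\to0$. Parts (b) and (d) then give $\log(1/\delta)\sim b^2/2$ whenever $b\to\infty$ and $b=o(\sqrt n)$. Also, $\delta\to0$ forces $b\to\infty$ by the central limit theorem. Since $\delta$ decreases in $b$, condition (3) is equivalent to $\delta\to0$ and $\log(1/\delta)=o(n^{1/3})$.

## D. Proofs of Section 4

### D.1. Proof of Theorem 4.1

Put $j=2k+2$, so $4\le j\le82a^2$. Write $[x]=(1-\theta^x)/(1-\theta)$. This function is increasing and concave, with $[0]=0$ and $[1]=1$. By (9),
$$G(u)\triangleq g(-au)=\frac{A(u)}{(1-u)(1-\theta u)},$$
where
$$A(u)=A^\circ(u)e^{h(-au)},\qquad A^\circ(u)=e^{-(1+\theta)u-(1+\theta^2)u^2/2}.$$
When $h=0$, the Taylor coefficients of $G$ are the $\kappa_j(\theta)$. By (3) and Lemma C.1(b), $h(-au)\to0$ uniformly on $|u|\le40$. In particular, the Taylor coefficients of $A$ satisfy $|A_l|\le C\,40^{-l}$.

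**Step 1: The Taylor remainder.** Let $G_j(u)=u^{-j}(G-T_{j-1}G)(u)$. The function $\rho_0(u)=1/((1-u)(1-\theta u))$ has coefficients $[m+1]$. Its remainder after $m$ terms is $u^m\rho_m(u)$, where
$$\rho_m(u)=\rho_0(u)+\frac{[m+1]-1}{1-\theta u}.$$
Consequently,
$$G_j(u)=\sum_{l\le j}A_l\,\rho_{j-l}(u)+\rho_0(u)\sum_{l>j}A_lu^{l-j}.$$

Take $u=iy$ with $|y|\le20$. Then $|\rho_m(u)|\le[m+1]$. For $l\le j$, concavity gives
$$|\rho_j(u)-\rho_{j-l}(u)|\le[j+1]-[j+1-l]\le\frac{l\,[j+1]}{j+1}.$$
The bound on $A_l$ now gives $|G_j(iy)-A(1)\rho_j(iy)|\le C[j+1]/j$. Direct calculation gives
$$\operatorname{Re}\rho_j(iy)=\frac{[j+1]+\theta^2y^2[j-1]}{(1+y^2)(1+\theta^2y^2)}.$$
Hence, uniformly in $|y|\le20$,
$$\operatorname{Re}G_j(iy)=[j+1]\Big(\frac{A(1)}{1+y^2}+O(1/j)\Big). \tag{11}$$

The same calculation with $h=0$ and $y=0$ gives
$$\kappa_j(\theta)=[j+1]\big(A^\circ(1)+O(1/j)\big). \tag{12}$$
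We have $A^\circ(1)\ge e^{-3}$ and $\kappa_j(\theta)\ge1/j$. It follows that $\kappa_j(\theta)\ge c[j+1]$ for all $j\ge4$ and all $\theta$.

**Step 2: The central part.** By (2),
$$\frac{\delta-\delta^{(k)}}{\delta^{(1)}}=\mathbb E\big[(g-T_{j-1}g)(iZ)\big].$$
Put $m_j=(j-1)!!\,a^{-j}$, and let $Z_j$ have density proportional to $z^j\varphi(z)$. The event $|Z|\le20a$ contributes
$$(-1)^{k+1}\,m_j\,\mathbb E\big[\operatorname{Re}G_j(iZ_j/a);\,|Z_j|\le20a\big]. \tag{13}$$
The variable $Z_j^2$ is chi-squared with $j+1$ degrees of freedom. By Chebyshev's inequality, $(Z_j^2-j)/a^2\to0$ in probability, uniformly over $j\le82a^2$. In particular, $\mathbb P[|Z_j|>20a]\to0$.

We claim that the expectation in (13) is asymptotic to $\kappa_j(\theta)/(1+j/a^2)$, uniformly in $j$. It suffices to check sequences along which $j\to\infty$ or $j$ is constant.

If $j\to\infty$, the claim follows from (11), (12), and $A(1)\sim A^\circ(1)$.

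If $j$ is constant, then $Z_j/a\to0$ in probability, and the integrand is bounded by (11). Cauchy's formula on $|u|=1/2$ gives $G_j(iy)=\kappa_j(\theta)+o(1)+O(|y|)$ for $|y|\le1/4$. The claim follows again.

**Step 3: The tails.** The coefficients of $T_{j-1}G$ are at most $C[j+1]$ in modulus. So $|(T_{j-1}G)(iy)|\le C[j+1]\,|y|^j$ for $|y|>20$. The polynomial therefore contributes at most
$$C[j+1]\,m_j\,\mathbb P[|Z_j|>20a]=o\big(\kappa_j(\theta)m_j\big)$$
on the event $|Z|>20a$.

By Lemma C.1(c), the function $g$ contributes $O(e^{-100a^2})$ on that event. Stirling's formula gives
$$m_j=\sqrt2\,\exp\Big(-\frac{a^2}2+\frac{a^2}2I(j/a^2)+O(1/j)\Big),\qquad I(x)=x\log x-x+1\ge0. \tag{14}$$
Thus $m_j\ge ce^{-a^2/2}$, and this contribution is negligible too.

Since $1+j/a^2\le83$ and $\delta\sim\delta^{(1)}$, we obtain (4). The statement about signs follows from (4) for $k<40a^2$, and from Theorem 3.2 otherwise. □

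### D.2. Proof of Theorem 4.2

By Theorem 3.2, orders $k\ge40a^2$ have relative error at least $1$. For the other orders, the relative error is uniformly asymptotic to
$$e_j\triangleq\frac{\kappa_j(\theta)\,m_j}{1+j/a^2},\qquad j=2k+2.$$

If $j/a^2\to1$, concavity gives $[j+1]\sim[a^2]$. Then (12) and (14) give
$$e_j\sim\frac{A^\circ(1)\,[a^2]}{\sqrt2}\,e^{-a^2/2}\,e^{a^2I(j/a^2)/2}. \tag{15}$$
At $k=k_*$, we have $j=a^2+O(1)$, so the last factor tends to $1$.

For every $j$, we have $e_j\ge c\,e^{-a^2/2+a^2I(j/a^2)/2}$. Since $[a^2]\le a^2$, a minimizing $j$ must satisfy $I(j/a^2)\to0$, and hence $j/a^2\to1$. Now (15) and $I\ge0$ show that
$$\min_k|\delta^{(k)}-\delta|\sim|\delta^{(k_*)}-\delta|\sim\frac{A^\circ(1)\,[a^2]}{\sqrt2}\,e^{-a^2/2}\,\delta.$$
Lemma C.1(d) gives $e^{-a^2/2}\sim\sqrt{2\pi}\,aA^\circ(1)\,\delta/(1-\theta)$. Substituting this, with $A^\circ(1)^2=e^{-3-2\theta-\theta^2}$, proves (5).

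For a fixed smooth mechanism, $\theta\to0$ and $a^2\sim2\log(1/\delta)$. This proves (6).

For fixed $\varepsilon>0$, we have $\sigma_L\le\varepsilon/b\to0$. Apply (10) at $w=-\sigma_L$ and use $K(-1)=0$ to get $\mathbb E[L]=O(\sigma_L^2)$. Thus $b\sigma_L\to\varepsilon$ and $t\sim a^2/\varepsilon$. It follows that $1-\theta\sim\varepsilon/a^2$ and $\theta^{a^2}\to e^{-\varepsilon}$. Lemma C.1(d) again gives $a^2\sim2\log(1/\delta)$, which proves (7). □

### D.3. Proof of Proposition 4.4

Let $\gamma>0$ be the skewness of $L_1$. Fix $\tau>0$ and take $b=(6\tau\sqrt n/\gamma)^{1/3}$. Lemma C.1 applies. Moreover, $K'''(t)/v^{3/2}\sim\gamma/\sqrt n$, and $K^{(4)}=O(n)$ near $0$. Therefore $h(-au)\to-\tau u^3$ uniformly on $|u|\le40$.

The function $A$ is still bounded on that disc, so the constant-$j$ argument of Appendix D.1 applies with $j=8$. The only change is the limit of $G_8(0)$. Since $\theta\to0$, this limit is the coefficient of $u^8$ in $\exp(-\tau u^3+\sum_{m\ge3}u^m/m)$, namely
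$$\frac18+\frac1{32}+\frac15\Big(\frac13-\tau\Big)=\frac{107}{480}-\frac\tau5.$$
Hence
$$\delta-\delta^{(3)}=105\,a^{-8}\Big(\frac{107}{480}-\frac\tau5+o(1)\Big)\delta^{(1)}.$$
For large $n$, this is positive at $\tau=1$ and negative at $\tau=2$. It is continuous in $\varepsilon$, so it vanishes in between. □

## E. Proofs of Section 5

For $x>0$, we have
$$\mathbb E\Big[\frac1{x+iZ}\Big]=\int_0^\infty e^{-xu-u^2/2}\,du=\frac{\bar\Phi(x)}{\varphi(x)}.$$
So, with $\pi_x(w)=\varphi(x)/(x+w)$,
$$\mathcal R_k(x)=\mathbb E\big[(\pi_x-T_{2k+1}\pi_x)(iZ)\big]=\frac{(-1)^{k+1}\varphi(x)}{x^{2k+1}}\,\mathbb E\Big[\frac{Z^{2k+2}}{x^2+Z^2}\Big]. \tag{16}$$

### E.1. Proof of Theorem 5.2

Put $j=2k+2$ and $S=4\sqrt k$. Let $R=11\sqrt k$ if $a'\le10\sqrt k$, and $R=9\sqrt k$ otherwise. For small $c_0$, Lemma C.1(b) applies on $|w|\le R$. This disc contains $-a$, because $a\le2\sqrt k$. It contains $-a'$ exactly when the indicator in Definition 5.1 equals $1$.

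The principal parts of $g$ at these points are $\pi_a/\delta^{(1)}$ and $-e^\varepsilon\pi_{a'}/\delta^{(1)}$. Let $\Pi$ be the sum of those inside the disc, and put $\hat g=g-\Pi$. By (2) and (16),
$$\frac{\delta-\hat\delta^{(k)}}{\delta^{(1)}}=\mathbb E\big[(\hat g-T_{j-1}\hat g)(iZ)\big]. \tag{17}$$

Consider the circle $|w|=R$ and its chord $\operatorname{Re}w=-a/2$. On both, $|1+w/a|$ and $|1+w/a'|$ are at least $1/10$. The exponential factors of the two $\psi$ terms in (9) are $e^{o(k)}$, since $a\to\infty$. Also, $|h|\le Ck\sqrt{k/n}\le C\sqrt{c_0}\,k$. For small $c_0$ and large $n$, we conclude that
$$|g|\le N\triangleq e^{k/100}$$
on the circle and the chord.

The Cauchy integral of $g$ over the circle equals $\hat g$ inside it. So the $m$-th Taylor coefficient of $\hat g$ is at most $NR^{-m}$ in modulus. Since $S\le R/2$,
$$|(\hat g-T_{j-1}\hat g)(is)|\le2N(|s|/S)^j\quad\text{for }|s|\le S,$$
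$$|(T_{j-1}\hat g)(is)|\le2N(|s|/S)^j\quad\text{for }|s|>S.$$

Let $\Gamma$ bound the part of the disc to the left of the chord. For real $s$, the residue theorem gives
$$\Pi(is)=\frac1{2\pi i}\oint_\Gamma\frac{g(\zeta)}{is-\zeta}\,d\zeta,$$
and hence $|\Pi(is)|\le RN$.

Insert these bounds and Lemma C.1(c) into (17). Using $\mathbb E[Z^j]\le j^{j/2}$, we get
$$\frac{|\delta-\hat\delta^{(k)}|}{\delta^{(1)}}\le2N\Big(\frac{2k+2}{16k}\Big)^{k+1}+Ce^{-4k}+Ce^{-c\Delta^2}+2RNe^{-8k}.$$
For large $k$, the base in the first term is at most $0.13$, and $0.13\,e^{1/100}<e^{-2}$. After decreasing $c_0$ once more, every term is $o(e^{-2k})$, uniformly in the stated range. Finally, $\delta\sim\delta^{(1)}$. □

### E.2. Proof of Corollary 5.3

Here $a'\ge\sqrt v=\Theta(\sqrt n)$ and $k_*=o(n)$, so the indicator in Definition 5.1 vanishes. Theorem 5.2 gives
$$\delta-\delta^{(k_*)}=\mathcal R_{k_*}(a)+O(e^{-a^2}\delta).$$
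By (16), (14), and the concentration of $Z_j^2$, we have $|\mathcal R_{k_*}(a)|\sim e^{-a^2}/(2\sqrt\pi\,a)$. The result follows from $\delta=e^{-a^2/2+o(a^2)}$. □

### E.3. Proof of Theorem 5.4

Take $k$ large enough that $a'\le10\sqrt k$. For a function $f$, put $f_m=\int f\,\mathrm{He}_m\,dy$ and
$$S_kf\triangleq\varphi\sum_{m\le2k}\frac{f_m\,\mathrm{He}_m}{m!}.$$
For $x>0$, let $q_x(y)=e^{xy}\bar\Phi(y+x)$. Integration by parts gives
$$e^{-w^2/2}\int q_x(y)e^{wy}\,dy=\frac{e^{-x^2/2}}{x+w}\qquad(w>-x).$$
Hence $q_x(0)-(S_kq_x)(0)=\mathcal R_k(x)$. Now define
$$f(y)\triangleq e^{ay}\delta_L(\varepsilon+\sqrt v\,y)-q_a(y)+e^\varepsilon q_{a'}(y).$$
Lemma 3.1 shows that
$$\delta-\hat\delta^{(k)}=f(0)-(S_kf)(0). \tag{18}$$

Write $x=\varepsilon+\sqrt v\,y$ and $\delta^-(x)=\mathbb E[(e^{x-L}-1)^+]$. Since $M(-1)=1$, we have $\delta^-(x)=\delta_L(x)-1+e^x$. Therefore
$$\begin{aligned}e^{-ay}f(y)&=\delta_L(x)-\bar\Phi(y+a)+e^x\bar\Phi(y+a')\\&=\delta^-(x)+\Phi(y+a)-e^x\Phi(y+a').\end{aligned}\tag{19}$$
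The functions $\delta_L$ and $\delta^-$ are locally Lipschitz. For every $z\ge1$, both $\delta_L$ and its derivative are bounded in modulus by $M(z)e^{-zx}$. Likewise, $\delta^-$ and its derivative are bounded by $M(-z)e^{zx}$. We use the first line of (19) as $y\to\infty$, and the second as $y\to-\infty$. In particular, $f$ decays faster than every exponential.

**Convergence.** Suppose $V_\infty<2v$. Choose $v_1\in(0,v)$ such that $K(z)\le v_1z^2+C$ on $\mathbb R$. Optimizing over $z$ above gives
$$|f(y)|+|f'(y)|\le Ce^{C|y|}\big(e^{-vy^2/(4v_1)}+e^{-y^2/2}\big).$$
So $f$ and $f'$ belong to $L^2(dy/\varphi)$. The functions $\varphi\,\mathrm{He}_m/\sqrt{m!}$ form an orthonormal basis of this space.

We have $(\varphi\,\mathrm{He}_m)'=-\varphi\,\mathrm{He}_{m+1}$. Also, $(f')_0=0$ and $(f')_{m+1}=-(m+1)f_m$. Thus $(S_kf)'$ is a partial sum of the expansion of $f'$. It follows that $S_kf\to f$ in $H^1(\mathbb R)$, and hence uniformly. By (18), $\hat\delta^{(k)}\to\delta$.

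**Divergence.** Suppose the sequence $\hat\delta^{(k)}$ is bounded. Its increments are then bounded, so (18) gives $|f_{2m}|\le C2^mm!$. The function $H(w)=e^{-w^2/2}\int f(y)e^{wy}\,dy$ is entire. For real $w$,
$$H(w)+H(-w)=2\sum_m\frac{f_{2m}w^{2m}}{(2m)!}\le C\sum_m\frac{w^{2m}}{(2m-1)!!}\le C\big(1+w^2e^{w^2/2}\big).$$

On the other hand, (8) and analytic continuation give, with $z=t+w/\sqrt v$,
$$H(w)=\frac{e^{-w^2/2}}{\sqrt v}\,\frac{M(z)e^{-\varepsilon z}}{z(z+1)}-\frac{e^{-a^2/2}}{a+w}+\frac{e^{\varepsilon-a'^2/2}}{a'+w}.$$
For real $w$ of large modulus, the first term is positive and the other two tend to zero. Comparing the two displays gives $K(z)\le vz^2+O(|z|)$ as $|z|\to\infty$. Hence $V_\infty\le2v$, which proves the second assertion. □
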